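\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,bm,theorem}

\newtheorem{Fact}{Fact}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Observation}{Observation}
\theorembodyfont{\rmfamily}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\He}{{\rm He}}
\newcommand{\sym}{{\rm sym}}
\newcommand{\SNR}{{\rm SNR}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\mb}{\mathbf}

\begin{document}

\title{Counting Endmembers in Noise of Unknown Covariance:\\ Pure Pixels Can Replace the Noise Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimators of the number of endmembers in a hyperspectral image rely on a noise covariance that is known, structured, or negligible.
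This paper studies Gaussian noise whose covariance is arbitrary and unknown.
One pure pixel per endmember is then not enough at any signal-to-noise ratio (SNR), but a positive fraction of pure pixels is enough at every SNR.
Suppose that a share $\theta$ of the area of each material lies in pure pixels.
We determine exactly the order $2q$ of moments needed to identify the number of endmembers.
It depends only on $\theta$, and it changes at the extreme weights of the Gauss--Hermite quadrature rules: $q=2$ for $\theta>1/3$, $q=3$ for $\theta>0.0918$, and so on.
With $M$ bands, a polynomial-time algorithm counts the endmembers from $O(M^q\log M)$ pixels, however the other pixels are mixed, and the exponent $q$ is optimal for low-degree polynomial tests.
We also find the optimal exponent for each individual abundance distribution, by showing that counting all the endmembers is no harder than detecting that there is more than one.
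At high SNR, greedy self-dictionary pursuit then recovers the pure pixels.
\end{abstract}

\section{Introduction}

Hyperspectral unmixing (HU) decomposes each pixel of an image into the spectra of a few materials, called endmembers, and their proportions, called abundances.
Most HU algorithms must be told the number of endmembers.
Fu, Ma, Chan and Bioucas-Dias \cite{Fu} showed that a self-dictionary formulation can identify this number together with the pure pixels.
Their greedy pursuit coincides with the successive projection algorithm (SPA), and it stops at the right iteration when the noise is small and the stopping tolerance is matched to the noise level.

This moves the difficulty to the noise.
In \cite{Fu}, as in HYSIME \cite{Hysime}, the noise is estimated by regressing each band on the others, which presumes that the noise in one band cannot be predicted from the rest.
Other estimators also use a noise estimate or a structured covariance \cite{HFC,GENE,Halimi,Terreaux}, and correlation across bands is known to disturb the count \cite{Cawse}.
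The answers can differ widely: on the real image examined in \cite{Fu}, three methods report $7$, $24$ and $42$ endmembers.

We ask whether the noise model can be dropped.
The noise is Gaussian, but nothing is known about its covariance, and it may be far stronger than the signal.
Second-order statistics then carry no information about the number of endmembers.
It turns out that pure pixels supply the missing information.
With $M$ denoting the number of bands, the contributions are as follows.

\begin{enumerate}
\item \emph{Exact thresholds.}
Let $\theta$ be the share of each material's area that lies in pure pixels.
We find the exact order $2q(\theta)$ of moments that determines the number of endmembers (Theorem~\ref{thm:order}).
It does not depend on how many materials there are or on how rare they are.
A spectral algorithm counts the endmembers from $O(M^{q(\theta)}\log M)$ pixels, with polynomial dependence on the other parameters (Theorem~\ref{thm:count}).
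The exponent cannot be improved by low-degree polynomial tests (Corollary~\ref{cor:stair}).

\item \emph{The exponent of every abundance distribution.}
We show that a single informative direction reveals the entire signal subspace (Lemma~\ref{lem:tilt}).
Consequently $O(M^{r/2}\log M)$ pixels suffice, where $r$ is the first order at which the abundances differ from a Gaussian vector in \emph{some} direction.
This exponent is optimal, in the same sense, for every abundance distribution with pure pixels (Theorem~\ref{thm:lower}).

\item \emph{Pure pixel recovery.}
After the resulting dimension reduction, the greedy pursuit of \cite{Fu} finds the pure pixels.
The required SNR has no explicit dependence on $M$ or on the conditioning of the endmembers or the noise (Theorem~\ref{thm:SPA}).
\end{enumerate}

The closest theory lies outside HU.
The problem is an instance of non-Gaussian component analysis \cite{Blanchard,Tan,GoyalShetty}, where quantitative non-Gaussianity is taken as a hypothesis.
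For a one-dimensional signal, the rate $M^{r/2}$ and corresponding lower bounds are known \cite{Dudeja,Mao,Davis}.
Our moment estimation bound and low-degree calculation follow that line of work.
The new part is what pure pixels imply about a signal of any dimension.

If all pixels are pure, the data form a finite Gaussian mixture with unknown common covariance.
For separated mixtures with minimum weight $w$, $M^{O(\log(1/w))}$ samples suffice, up to a factor depending on $w$ \cite{Buhai,Anderson}, and this is tight for statistical queries \cite{DKKLP}.
Those results allow affinely dependent means, but they do not model mixed pixels or give exact exponents.
Cumulants are used in \cite{Do} to find the span of the means, at an order that grows with the number of components.
In our setting every pixel may be a different component.

Several ideas are borrowed.
Hiding a signal by Gauss--Hermite quadrature is due to \cite{DKS}.
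That a heavy atom limits moment matching is classical \cite{Szego} and is used in \cite{Buhai,DKKLP}.
Differences of reweighted covariances were used to cancel Gaussian noise in \cite{Yeredor,GVX}, for independent sources.
That one recovered direction can make the others cheap is familiar from multi-index models \cite{Abbe}.

\section{Background}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mb e_k$ for the $k$th unit vector.
A tensor of order $j$ over $\mathbb R^M$ is identified with its $M\times M^{j-1}$ unfolding, and $\sym$ averages over permutations of its indices.
The monic Hermite polynomials $\He_j$ are defined by $e^{tx-t^2/2}=\sum_j\He_j(x)t^j/j!$.
Logarithms are natural, and $M\ge3$.

\subsection{Problem Setup}

We use the linear mixing model
\begin{equation}\label{eq:model}
\mb x[n]=\mb A\mb s[n]+\mb v[n],\qquad n=1,\ldots,L.
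\end{equation}
The $N$ columns of $\mb A\in\mathbb R^{M\times N}$ are affinely independent.
The abundances satisfy $\mb s[n]\ge\mb 0$ and $\mb 1^T\mb s[n]=1$, and they are deterministic.
The noise vectors are independent $\mathcal N(\mb 0,\bm\Sigma)$ with $\bm\Sigma\succ\mb 0$.
All of $N$, $\mb A$, $\mb s[n]$ and $\bm\Sigma$ are unknown.
Pixel $n$ is a pure pixel of endmember $k$ if $\mb s[n]=\mb e_k$.

Let $\mb s$ be a random vector with distribution $\nu$ on the unit simplex, and let $\mb x=\mb A\mb s+\mb v$ with independent noise.
For an image, $\nu$ is the empirical distribution of $\mb s[1],\ldots,\mb s[L]$.
Put $\bm\pi=\E\mb s$, $\bm\Gamma=\Cov(\mb A\mb s)$ and $\mb R=\bm\Gamma+\bm\Sigma$.
The whitened pixel, its signal part and the signal subspace are
\[
\mb z=\mb R^{-1/2}(\mb x-\mb A\bm\pi),\qquad
\mb y=\mb R^{-1/2}\mb A(\mb s-\bm\pi),\qquad
\V={\rm range}(\mb G),\quad \mb G=\Cov(\mb y).
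\]
Thus $\mb z-\mb y\sim\mathcal N(\mb 0,\mb I-\mb G)$.

\begin{Def}
The pure share of $\nu$ is $\min_k\Prob\{\mb s=\mb e_k\}/\pi_k$.
\end{Def}

Here $\pi_k$ is the fraction of the image area covered by material $k$.
A very rare material can therefore have a large pure share.

\begin{Assumption}\label{as:1}
There are $w\in(0,1/2]$, $\theta\in[w,1]$ and $\gamma\in(0,1)$ such that $\Prob\{\mb s=\mb e_k\}\ge\max\{w,\theta\pi_k\}$ for all $k$, and every nonzero eigenvalue of $\mb G$ is at least $\gamma$.
\end{Assumption}

We set $\SNR=\gamma/(1-\gamma)$.
The last condition says that the nonzero eigenvalues of $\bm\Sigma^{-1}\bm\Gamma$ are at least $\SNR$.
This is the SNR seen by an observer who knows $\bm\Sigma$, and it can be large even when the total noise power exceeds the signal power.

Under Assumption~\ref{as:1} we have $N\le1/w$, and $\Cov(\mb s)$ has range $\mb 1^\perp$.
Hence $\mb R^{-1/2}\mb A$ maps $\mb 1^\perp$ bijectively onto $\V$, and $\dim\V=N-1$.
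It follows that every linear function $g$ of $\mb s$ can be written as
\begin{equation}\label{eq:rep}
g-\E g=\mb t^T\mb y\quad\text{with}\quad\mb t\in\V,\quad\|\mb t\|^2\le\Var(g)/\gamma.
\end{equation}
Also, the value $\mb y_k$ of $\mb y$ at $\mb s=\mb e_k$ satisfies $w\mb y_k\mb y_k^T\preceq\mb G\preceq\mb I$, so $\|\mb y\|\le w^{-1/2}$ always.

Assumption~\ref{as:1} asks for more than the single pure pixel of \cite{Fu}.
Some strengthening is necessary.

\begin{Observation}\label{obs:one}
Fix $M$, $L\ge2$ and any SNR level.
No estimator returns $N$ with probability at least $0.6$ on all images that attain this level and have a pure pixel of every endmember.
\end{Observation}

To see this, draw independent $Y_n\sim\mathcal N(0,1)$ and let $\mb x[n]=\sqrt{\alpha}\,Y_n\mb e_1+\mb v[n]$ with $\bm\Sigma=\mb I-\alpha\mb e_1\mb e_1^T$.
Given the $Y_n$, this is an image with two endmembers, whose pure pixels are at the largest and smallest $Y_n$.
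For $\alpha$ near $1$ it attains the SNR level with probability at least $0.9$.
Yet the pixels are independent $\mathcal N(\mb 0,\mb I)$, as in an image with one endmember.
The estimator would have to return $2$ with probability at least $0.54$ and $1$ with probability at least $0.6$.

\subsection{Hermite Moments}

Define symmetric tensors $\mb H_j(\mb z)$ by $\exp(\mb t^T\mb z-\|\mb t\|^2/2)=\sum_j\langle\mb H_j(\mb z),\mb t^{\otimes j}\rangle/j!$.
Their entries are products of Hermite polynomials in the coordinates of $\mb z$.
Let
\[
\mb T_j=\E\,\mb H_j(\mb z),\qquad \mb K_m=\sum_{j=3}^m\mb T_j\mb T_j^T\in\mathbb R^{M\times M}.
\]
The matrix $\mb K_m$ is a function of the first $m$ moments of $\mb x$.
Integrating out the noise gives
\begin{equation}\label{eq:gen}
\sum_j\langle\mb T_j,\mb t^{\otimes j}\rangle/j!=\E\exp(\mb t^T\mb y-\mb t^T\mb G\mb t/2).
\end{equation}
Thus $\mb T_1$ and $\mb T_2$ vanish.
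The right side depends only on the projection of $\mb t$ onto $\V$, so ${\rm range}(\mb K_m)\subseteq\V$.
In other words, $\mb K_m$ never overcounts, whatever $\bm\Sigma$ is.

\section{Identifiability without a Noise Model}

In this section $\nu$ is any distribution on the simplex, and moments are known exactly.

\subsection{Exact Thresholds for the Pure Share}

The Gauss--Hermite rule with $q+1$ nodes is a symmetric probability distribution on the zeros of $\He_{q+1}$ whose first $2q+1$ moments are those of $\mathcal N(0,1)$ \cite{Szego}.
Let $\pm\xi_q$ be its outermost nodes, and let $\theta_q$ be their total weight:
\begin{center}
\begin{tabular}{c|cccccc}
$q$&1&2&3&4&5&6\\\hline
$\theta_q$&$1$&$1/3$&$0.0918$&$0.0225$&$0.00511$&$0.00110$
\end{tabular}
\end{center}
The decimals are rounded.
The moments of orders $2q-2$ and $2q$ give $\xi_q^2\ge2q-1$ and $\theta_q\xi_q^{2q}\le(2q-1)!!\le q^q$.
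Hence $\theta_q\le(2/3)^q$ for $q\ge2$.

\begin{Theorem}\label{thm:order}
The following results hold.
\begin{itemize}
\item[1.] Let $q\ge2$, and let Assumption~\ref{as:1} hold with $\theta>\theta_q$.
Then $\mb K_{2q}$ has range $\V$, so that $N=1+{\rm rank}(\mb K_{2q})$.
Its nonzero eigenvalues are at least $c_q(\theta-\theta_q)^2w\gamma^{2q}$, where $c_q>0$ depends only on $q$.
\item[2.] For every $q\ge1$ there is a distribution $\nu$ with $N=2$ and pure share $\theta_q$ such that, for all $\mb A$ and $\bm\Sigma$, the first $2q+1$ moments of $\mb x$ are those of a model with $N=1$.
\end{itemize}
\end{Theorem}

The proof is in Appendix~\ref{app:order}.
Let $q(\theta)$ be the least $q$ with $\theta_q<\theta$.
Then $2q(\theta)$ is exactly the order of moments needed to identify $N$ among all models of pure share at least $\theta$.
For instance, fourth moments suffice if and only if $\theta>1/3$.

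The reason that $N$ and $w$ do not affect the order is as follows.
An abundance $s_k$ is nonnegative, so it can serve as a weight on the pixels.
It is also linear in the signal, so weighting by it costs only one extra moment.
Under this weight the pure pixels of material $k$ have mass at least $\theta$, however rare the material is.

\begin{Remark}\label{rem:dom}
Exact purity is not essential for identifiability.
Suppose instead that $\pi_k>0$ and $\E[s_k1\{s_k\ge\rho\}]\ge\theta\pi_k$ for all $k$, where $\rho>1/2$.
Then $\mb K_{2q}$ still has rank $N-1$, provided that $2q-1\ge e\lceil\log(e/\theta)\rceil/(2\rho-1)^2$.
For $\rho=\theta=1/2$, no finite order suffices.
Both claims are proved in Appendix~\ref{app:order}.
\end{Remark}

\subsection{One Direction Reveals All Endmembers}

For a particular $\nu$, a matrix $\mb K_m$ of low order may be nonzero and still miss part of $\V$.
With pure pixels, the missing part can be recovered from covariance matrices.
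Given a vector $\mb p$, let $\Cov_\pm$ denote covariance after the pixel distribution is reweighted in proportion to $\exp(\pm\mb p^T\mb z)$.
Put $\bm\Delta_\pm=\Cov_\pm(\mb z)-\Cov(\mb z)$.

\begin{Lemma}\label{lem:tilt}
Let Assumption~\ref{as:1} hold, and suppose that $\Var(\mb p^T\mb y)\ge(4\log(1/w)/w)^2$.
Then $[\bm\Delta_+,\bm\Delta_-]$ has range $\V$, and its nonzero singular values are at least $\gamma\sqrt w/2$.
\end{Lemma}

The proof is in Appendix~\ref{app:tilt}.
Reweighting leaves the noise covariance unchanged, while every material is suppressed by at least one of the two weights.
The vector $\mb p$ need not distinguish the endmembers from one another; many of them may have the same value of $\mb p^T\mb y$.

\begin{Def}
For $N\ge2$, let $\beta_m(\nu)$ be the maximum of $|\E\,\He_j(g)|$ over $3\le j\le m$ and over linear functions $g$ of $\mb s$ with mean $0$ and variance $1$.
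The order $r(\nu)$ is the least $m$ with $\beta_m(\nu)>0$.
\end{Def}

By \eqref{eq:gen}, $r(\nu)$ is the least $m$ with $\mb K_m\ne\mb 0$.
It does not depend on $\mb A$ or $\bm\Sigma$, and Theorem~\ref{thm:order} gives $r(\nu)\le2q(\theta)$.

\section{Counting and Unmixing from Finitely Many Pixels}

\subsection{A Spectral Algorithm}

The algorithm takes an order $m\ge3$ as input. Set
\[
\zeta=\big(M^{m/2}\log M/L\big)^{1/2}.
\]
We assume for simplicity that $5$ divides $L$.

\begin{enumerate}
\item Split the pixels uniformly at random into five equal batches $I_0,\ldots,I_4$.
\item Center and whiten all pixels with the sample mean and covariance of $I_0$. Call the results $\hat{\mb z}[n]$.
\item For $i=1,2$, let $\hat{\mb T}_j^{(i)}$ be the average of $\mb H_j(\hat{\mb z}[n])$ over $I_i$.
Form $\hat{\mb K}=\sum_{j=3}^m\hat{\mb T}_j^{(1)}(\hat{\mb T}_j^{(2)})^T$.
\item Apply one of the following rules.
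\end{enumerate}

\noindent\fbox{\parbox{.96\linewidth}{
{\bf Counting Rule 1:}
Let $\hat{\mb U}$ contain the left singular vectors of $\hat{\mb K}$ whose singular values exceed $\sqrt\zeta$.
Return $\hat N=1+{\rm rank}(\hat{\mb U})$.}}

\medskip
\noindent\fbox{\parbox{.96\linewidth}{
{\bf Counting Rule 2:}
If $\|\hat{\mb K}\|\le\sqrt\zeta$, return $\hat N=1$.
Otherwise, let $\hat{\mb t}$ be a leading left singular vector of $\hat{\mb K}$, and let $h=24\log(2/w)/(w\sqrt\gamma)$.
On $I_3$, compute the sample covariance $\hat{\mb C}_0$ of $\hat{\mb z}[n]$, and the sample covariances $\hat{\mb C}_\pm$ with weights proportional to $\exp(\pm h\hat{\mb t}^T\hat{\mb z}[n])$.
Apply Rule 1 to $[\hat{\mb C}_+-\hat{\mb C}_0,\ \hat{\mb C}_--\hat{\mb C}_0]$ in place of $\hat{\mb K}$.}}

\medskip
Rule 1 has no input other than $m$, while Rule 2 uses the lower bounds $w$ and $\gamma$.
For fixed $m$, the cost is $O(LM^m)$ operations plus a few singular value decompositions of size $O(M)$.
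This is $O(L^3)$ in the regime below.

\begin{Theorem}\label{thm:count}
Let the image satisfy Assumption~\ref{as:1}.
There is a constant $C$, depending only on $m$, such that $\hat N=N$ with probability at least $0.95$ whenever
\begin{equation}\label{eq:L}
L\ge P\,M^{m/2}\log M,
\end{equation}
in each of the following cases.
\begin{itemize}
\item[1.] Rule 1 is used, $m=2q$, $\theta>\theta_q$, and
$P=\big(2/(w\gamma(\theta-\theta_q))\big)^{C}$.
\item[2.] Rule 2 is used, $\beta\in(0,1]$, either $N=1$ or $\beta_m(\nu)\ge\beta$, and
$P=\big(2/(w\gamma\beta)\big)^{C}\exp\big(C/(w^3\,\SNR)\big)$.
\end{itemize}
\end{Theorem}

The probability is over the noise and the split.
The proof is in Appendices~\ref{app:moment} and \ref{app:count}.
Both cases hold at every positive SNR.
For fixed $\theta$, the factor $P$ of Rule 1 is polynomial in $1/w$ and $1/\gamma$.
Rule 2 can use the smaller order $m=r(\nu)$, and its factor is polynomial once $\SNR\ge w^{-3}$.

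\begin{Remark}\label{rem:many}
Having many endmembers lowers the exponent.
Suppose that $N\theta\ge3$, and let the rarest abundance $s_k$ have mean $\pi\le1/N$ and variance $\sigma^2$.
Then $\sigma^2\ge\theta\pi-\pi^2\ge2\pi^2$.
Since $s_k\ge0$, we have $\E s_k^3\ge(\E s_k^2)^2/\pi$, so the skewness of $s_k$ is at least $\sigma/\pi-\pi/\sigma\ge1/\sqrt2$.
Thus $\beta_3(\nu)\ge1/\sqrt2$, and Rule 2 needs only $O(M^{3/2}\log M)$ pixels.
\end{Remark}

\subsection{Greedy Pursuit after Dimension Reduction}

Either rule gives reduced pixels $\tilde{\mb x}[n]=(1,\hat{\mb U}^T\hat{\mb z}[n])\in\mathbb R^{\hat N}$, $n\in I_4$.
We apply $\hat N$ iterations of SPA to them, which is the $\ell_\infty$ greedy pursuit of \cite{Fu}.
Each iteration selects the pixel farthest from the span of those already selected.
We use the following guarantee.

\begin{Fact}[{\cite[Theorem 3]{GV}}]\label{fact:GV}
Let $\tilde{\mb x}[n]=\tilde{\mb A}\mb s[n]+\tilde{\mb v}[n]$, where $\tilde{\mb A}$ has $N\ge2$ linearly independent columns, every endmember has a pure pixel, and $\|\tilde{\mb v}[n]\|\le\epsilon$.
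Let $\eta=1+80\max_k\|\tilde{\mb a}_k\|^2/\sigma_{\min}^2(\tilde{\mb A})$.
If $\epsilon<\sigma_{\min}(\tilde{\mb A})/(4\sqrt N\eta)$, then after relabeling, the first $N$ indices selected by SPA satisfy $\|\tilde{\mb a}_k-\tilde{\mb x}[\hat n_k]\|\le\epsilon\eta$.
\end{Fact}

\begin{Theorem}\label{thm:SPA}
Let $\delta\in(0,1]$.
In either case of Theorem~\ref{thm:count}, with $C$ enlarged, suppose that
\[
\SNR\ge Cw^{-4}\delta^{-2}\log L,\qquad L\ge P\delta^{-2}M^{m/2}\log M\log L.
\]
Then, with probability at least $0.9$, we have $\hat N=N$, and after relabeling $\|\mb e_k-\mb s[\hat n_k]\|_1<\delta$ for all $k$.
\end{Theorem}

The proof is in Appendix~\ref{app:SPA}.
As in \cite{Fu}, let $d(\mb S)$ be the smallest nonzero value of $\|\mb e_k-\mb s[n]\|_1$.
For $\delta=\min\{1,d(\mb S)\}$, the output consists of exactly one pure pixel of each endmember.

\subsection{Optimality of the Exponents}

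Low-degree polynomials are a standard proxy for efficient algorithms in high-dimensional testing \cite{KWB}.
We show that below the above exponents they cannot even detect that there is more than one endmember.

Fix $\gamma\in(0,1)$ and a distribution $\nu$ with $N\ge2$ and an atom at every $\mb e_k$.
Let $\tilde{\mb s}\in\mathbb R^{N-1}$ be an affine image of $\mb s$ with mean $\mb 0$ and covariance $\mb I$.
Under hypothesis $\mathcal H_0$, the pixels are independent $\mathcal N(\mb 0,\mb I)$, so there is one endmember.
Under $\mathcal H_1$, we draw a uniformly random $M\times(N-1)$ matrix $\mb U$ with orthonormal columns and independent $\mb s[n]\sim\nu$, and set
\[
\mb x[n]=\sqrt\gamma\,\mb U\tilde{\mb s}[n]+\mb v[n],\qquad\bm\Sigma=\mb I-\gamma\mb U\mb U^T.
\]
This is an instance of \eqref{eq:model} with $N$ endmembers.

\begin{Theorem}\label{thm:lower}
Let $r=r(\nu)$.
There is a constant $C_\nu$, depending only on $\nu$, such that if $\varepsilon=C_\nu L(D/M)^{r/2}\le1$, then every polynomial $f$ of degree at most $D$ in the entries of $\mb x[1],\ldots,\mb x[L]$ satisfies
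\[
(\E_{\mathcal H_1}f-\E_{\mathcal H_0}f)^2\le\varepsilon\,\Var_{\mathcal H_0}(f).
\]
\end{Theorem}

The proof is in Appendix~\ref{app:lower}.
The bound holds however high the SNR is.
Say that low-degree tests fail if the inequality holds with $\varepsilon\to0$ as $M\to\infty$ whenever $D=M^{o(1)}$.
Under $\mathcal H_1$, the parameters of the image converge to those of $\nu$ as $L\to\infty$, so Theorem~\ref{thm:count} applies to the same images.
For the second statement below, take $\nu$ from part 2 of Theorem~\ref{thm:order} with $q-1$ in place of $q$; it has $r(\nu)=2q$.

\begin{Corollary}\label{cor:stair}
Fix all parameters other than $M$ and $L$, and let $\kappa>0$.
\begin{itemize}
\item[1.] For abundances drawn from any $\nu$ as above, $O(M^{r(\nu)/2}\log M)$ pixels suffice to count the endmembers in polynomial time.
Low-degree tests fail with $M^{r(\nu)/2-\kappa}$ pixels.
\item[2.] Let $\theta_q<\theta<\theta_{q-1}$.
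For all images satisfying Assumption~\ref{as:1}, $O(M^q\log M)$ pixels suffice to count the endmembers in polynomial time.
If $w\le\theta/2$, low-degree tests fail on this class with $M^{q-\kappa}$ pixels.
\end{itemize}
\end{Corollary}

\section{Conclusion}

A positive fraction of pure pixels makes it possible to count the endmembers, and at high SNR to extract them, with no information about the noise covariance.
The exponent of the required number of pixels is $r(\nu)/2$ for each abundance distribution.
Its worst case for a given pure share is determined by the Gauss--Hermite weights.
The lower bounds concern low-degree polynomials rather than all efficient algorithms, and the worst case is attained with two endmembers.
The analysis assumes Gaussian noise that does not depend on the abundances.
The constants have not been optimized, and the algorithms have not been tested on real images.

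\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Theorem~\ref{thm:order} and Remark~\ref{rem:dom}}\label{app:order}

Here $C$ denotes constants that depend only on $q$.
For part 1 we may assume $N\ge2$.
Fix a unit vector $\mb t\in\V$, and put
\[
\sigma^2=\mb t^T\mb G\mb t\in[\gamma,1],\qquad
g=\mb t^T\mb y/\sigma=\sum_ku_ks_k,\qquad
\epsilon=\gamma^{-q}w^{-1/2}(\mb t^T\mb K_{2q}\mb t)^{1/2}.
\]
Then $\E g=0$ and $\E g^2=1$.
We must show that $\theta-\theta_q\le C\epsilon$.
Choose $k$ to maximize $|u_k|$, and let $u=|u_k|$, so that $|g|\le u$ always.
Define the weighted expectation $\E_k[\,\cdot\,]=\E[s_k\,\cdot\,]/\pi_k$.
Under it, $|g|=u$ with probability at least $\theta$.

Step 1: We bound the Hermite moments of $g$ under $\E$ and $\E_k$.
Evaluating \eqref{eq:gen} at $\tau\mb t$ and comparing powers of $\tau$ gives $\langle\mb T_j,\mb t^{\otimes j}\rangle=\sigma^j\E\,\He_j(g)$.
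Since $\mb t^T\mb K_{2q}\mb t=\sum_{j=3}^{2q}\|\mb T_j^T\mb t\|^2$, we get
\begin{equation}\label{eq:A1}
|\E\,\He_j(g)|\le\sqrt w\,\epsilon,\qquad1\le j\le2q.
\end{equation}
Let $g'=s_k/\pi_k-1$.
Its mean is zero and its variance is at most $1/\pi_k\le1/w$.
By \eqref{eq:rep}, $g'=\mb t'^T\mb y$ with $\|\mb t'\|\le(\gamma w)^{-1/2}$.
Differentiating \eqref{eq:gen} at $\tau\mb t$ in the direction $\mb t'$, and using $\mb t'^T\mb G\mb t=\sigma\E[gg']$, gives
\[
\E[g'\He_j(g)]=\sigma^{-j}\langle\mb T_{j+1},\mb t^{\otimes j}\otimes\mb t'\rangle+j\,\E[gg']\,\E\,\He_{j-1}(g).
\]
For $2\le j\le2q-2$, the first term is at most $\epsilon$ in absolute value.
The second is at most $j\epsilon$, by \eqref{eq:A1} and $|\E[gg']|\le w^{-1/2}$.
As $s_k/\pi_k=1+g'$, we obtain
\begin{equation}\label{eq:A2}
|\E_k\He_j(g)|\le2q\epsilon,\qquad2\le j\le2q-2.
\end{equation}

Step 2: We choose a test polynomial.
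Write $\xi=\xi_q$, and let $\varphi(x)$ be the multiple of $\big(\He_{q+1}(x)/(x^2-\xi^2)\big)^2$ whose mean under $\mathcal N(0,1)$ is $1$.
This polynomial is even and nonnegative, has degree $2q-2$, and increases on $[\xi,\infty)$.
It vanishes at every quadrature node except $\pm\xi$.
The quadrature rule therefore shows that $\varphi(\xi)=1/\theta_q$, and that $(\xi^2-x^2)\varphi(x)$ has Gaussian mean zero.
Expanding both polynomials in even Hermite polynomials, we get from \eqref{eq:A1} and \eqref{eq:A2} that
\[
\E\varphi(g)\ge1-C\epsilon,\qquad
\E[(\xi^2-g^2)\varphi(g)]\le C\epsilon,\qquad
\theta\varphi(u)\le\E_k\varphi(g)\le1+C\epsilon.
\]

Step 3: We may assume $C\epsilon\le1/2$, since the claim is trivial otherwise.
Because $g^2\le u^2$,
\[
(\xi^2-u^2)\,\E\varphi(g)\le\E[(\xi^2-g^2)\varphi(g)]\le C\epsilon.
\]
As $\xi\ge1$, this yields $u\ge\xi-2C\epsilon$.
The polynomial $\varphi$ is Lipschitz on $[0,\xi]$ and increasing beyond $\xi$, so $\varphi(u)\ge1/\theta_q-C\epsilon$ with a larger $C$.
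Combining this with $\theta\varphi(u)\le1+C\epsilon$ proves part 1.

For part 2, let $Y$ follow the rule with $q+1$ nodes, and set $s_1=(1+Y/\xi_q)/2=1-s_2$.
Then $\pi_1=\pi_2=1/2$, and each vertex has probability $\theta_q/2$.
The space $\V$ is a line, with $g=\pm Y$.
Hence $\mb T_j=\mb 0$ for $1\le j\le2q+1$, so $\mb x$ has the moments of $\mathcal N(\mb A\bm\pi,\mb R)$ up to that order.

Finally, consider Remark~\ref{rem:dom}.
For any $g=\sum_lu_ls_l$, with $k$ and $u$ as above, $s_k\ge\rho$ implies $|g|\ge(2\rho-1)u$.
Thus $g$ vanishes almost surely only if $u=0$, which gives $\dim\V=N-1$.
Suppose that $\mb K_{2q}\mb t=\mb 0$ for a unit vector $\mb t\in\V$.
The identities of Step 1 show that the even moments of $g$ are Gaussian up to order $2q$ under $\E$, and up to order $2q-2$ under $\E_k$.
The first fact gives $u^2\ge\E g^{2q}/\E g^{2q-2}=2q-1$.
With $i=\lceil\log(e/\theta)\rceil\le q-1$, the second gives
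\[
i^i\ge(2i-1)!!=\E_kg^{2i}\ge\theta\big((2\rho-1)^2(2q-1)\big)^i\ge\theta e^ii^i,
\]
which is a contradiction.
For $\rho=\theta=1/2$, all the distributions of part 2 satisfy the hypothesis by symmetry, so no order suffices.

\subsection{Proof of Lemma~\ref{lem:tilt}}\label{app:tilt}

The weight $\exp(\pm\mb p^T\mb z)$ is the product of a signal factor and a noise factor.
The latter only shifts the mean of the Gaussian noise.
Hence $\bm\Delta_\pm=\Cov_\pm(\mb y)-\Cov(\mb y)$, and these symmetric matrices have range in $\V$.

Write $\mb p^T\mb y=\sum_kf_ks_k$, and let $\Lambda=\max_kf_k-\min_kf_k$.
Since $\Var(\mb p^T\mb y)\le\Lambda^2/4$, we have $\Lambda\ge8\log(1/w)/w$.
Let $J_+$ be the set of $k$ for which $f_k$ is at most the midpoint of this range, and let $J_-$ be its complement.
The function $F=\max_kf_k-\mb p^T\mb y$ is nonnegative and vanishes with probability at least $w$.
By Jensen's inequality,
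\[
\E_+F\le\log\E_+e^{F}=-\log\E e^{-F}\le\log(1/w).
\]
Also $F\ge(\Lambda/2)\sum_{k\in J_+}s_k$.
The same argument applies to the opposite sign, so
\begin{equation}\label{eq:B1}
\E_\pm\sum_{k\in J_\pm}s_k\le w/4.
\end{equation}

Fix a unit vector $\mb t\in\V$.
Write $g=\mb t^T\mb y=\sum_ku_ks_k$, and let the interval spanned by the $u_k$ have length $d$ and midpoint $\bar u$.
The atoms at its two ends give $\Var(g)\ge wd^2/2$.
Decompose $g=\bar u+g_++g_-$, where $g_\pm=\sum_{k\in J_\pm}(u_k-\bar u)s_k$.
By \eqref{eq:B1},
\[
|\Cov_\pm(g,g_\pm)|\le d\,\E_\pm|g_\pm|\le d\cdot\frac d2\cdot\frac w4\le\frac{\Var(g)}4.
\]
On the other hand, $\Cov(g,g_+)+\Cov(g,g_-)=\Var(g)$.
Since $|g_\pm|\le d/2$, \eqref{eq:rep} represents $g_\pm$ by vectors $\mb t_\pm$ of norm at most $d/(2\sqrt\gamma)$.
Therefore
\[
\frac{\Var(g)}2\le|\mb t_+^T\bm\Delta_+\mb t|+|\mb t_-^T\bm\Delta_-\mb t|\le\frac d{2\sqrt\gamma}\big(\|\bm\Delta_+\mb t\|+\|\bm\Delta_-\mb t\|\big).
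\]
Using $d\le\sqrt{2\Var(g)/w}$ and $\Var(g)\ge\gamma$, we get $\|\bm\Delta_+\mb t\|+\|\bm\Delta_-\mb t\|\ge\gamma\sqrt{w/2}$.
Thus $\|[\bm\Delta_+,\bm\Delta_-]^T\mb t\|\ge\gamma\sqrt w/2$, as claimed.

The argument does not use that $\mb z$ is centered or white.
It needs only atoms of mass at least $w$ at the vertices, and $\Cov(\mb y)\succeq\gamma\mb I$ on $\V$.

\subsection{Estimation of the Moment Matrix}\label{app:moment}

Write $a\lesssim b$ if $a\le(2/w)^Cb$, with $C$ depending only on $m$.
Let $\ell=L/5$.
Let $\bar{\mb z}$ and $\hat{\mb C}$ be the sample mean and covariance of the $\mb z[n]$ over $I_0$, and put
\[
\mb Q=\hat{\mb C}^{-1/2},\qquad\mb b=-\mb Q\bar{\mb z},\qquad\bm\Psi=\mb Q^2-\mb I.
\]
Two whitenings of the same sample differ by an orthogonal map, and such a map does not change $\hat N$ or the selected pixels.
We may therefore take $\hat{\mb z}[n]=\mb Q\mb z[n]+\mb b$ from now on.

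\begin{Lemma}\label{lem:moment}
If $\zeta\le(w/2)^C$ for a sufficiently large $C$ depending on $m$, then with probability at least $0.99$,
$\|\hat{\mb K}-\mb K_m\|+\|\mb Q-\mb I\|+\|\mb b\|\lesssim\zeta$.
\end{Lemma}

We use two tools.
First, the variance formula for sampling without replacement gives, for any vector- or tensor-valued function $F$ and any batch,
\begin{equation}\label{eq:split}
\E\Big\|\frac1\ell\sum_{n\in I_i}F(\mb s[n])-\frac1L\sum_{n=1}^LF(\mb s[n])\Big\|_F^2\le\frac{\max_n\|F(\mb s[n])\|_F^2}{\ell}.
\end{equation}

\begin{Fact}[{\cite[Theorem I]{Tropp}}]\label{fact:Tropp}
Let $\mb Z=\sum_n\mb Y_n$ be a sum of independent centered $d_1\times d_2$ random matrices, and let $c=4(1+2\lceil\log(d_1+d_2)\rceil)$. Then
\[
(\E\|\mb Z\|^2)^{1/2}\le\big(c\max\{\|\E\mb Z\mb Z^T\|,\|\E\mb Z^T\mb Z\|\}\big)^{1/2}+c\,\big(\E\max_n\|\mb Y_n\|^2\big)^{1/2}.
\]
\end{Fact}

Suppose that there are $\ell\ge M^{3/2}$ terms, that $d_1,d_2\le M^m$, and that
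\begin{equation}\label{eq:hyp}
\|\E\mb Y_n\mb Y_n^T\|\le v,\qquad\|\E\mb Y_n^T\mb Y_n\|\le v,\qquad(\E\|\mb Y_n\|^{12})^{1/6}\lesssim Mv.
\end{equation}
Then $\E\max_n\|\mb Y_n\|^2\lesssim\ell^{1/6}Mv$ and $M\log M\lesssim\ell^{5/6}$.
Fact~\ref{fact:Tropp} gives our second tool:
\begin{equation}\label{eq:conc}
\E\Big\|\frac1\ell\sum_n\mb Y_n\Big\|^2\lesssim\frac{v\log M}{L}.
\end{equation}
If $\mb Y_n$ has $M$ rows and its entries are polynomials of degree at most $m$ in Gaussian variables, the third condition in \eqref{eq:hyp} follows from the first.
Indeed, $\E\|\mb Y_n\|_F^2\le Mv$, and each entry has $L^{12}$ norm at most $11^{m/2}$ times its $L^2$ norm by hypercontractivity \cite{Janson}.

Each random estimate below comes from a second moment bound, and the number of estimates depends only on $m$.
By Markov's inequality they hold together with probability $0.99$, after enlarging the constants.

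Step 1: We control the whitening.
Given the split, the average of $\mb z[n]\mb z[n]^T$ over $I_0$ has mean $\mb I-\mb G+\ell^{-1}\sum_{I_0}\mb y[n]\mb y[n]^T$.
By \eqref{eq:split}, this differs from $\mb I$ by $\lesssim L^{-1/2}$ in Frobenius norm.
The centered summands satisfy \eqref{eq:hyp} with $v\lesssim M$, and their expected squared Frobenius norm is $\lesssim M^2$.
Also $\|\bar{\mb z}\|\lesssim\sqrt{M/L}$.
Hence $\|\hat{\mb C}-\mb I\|\lesssim\zeta$ and $\|\hat{\mb C}-\mb I\|_F\lesssim M/\sqrt L$, so that
\begin{equation}\label{eq:white}
\|\mb Q-\mb I\|\lesssim\zeta,\qquad\|\mb b\|\lesssim\sqrt{M/L},\qquad\|\bm\Psi\|_F\lesssim M/\sqrt L.
\end{equation}
For $m\ge4$ this gives $\|\bm\Psi\|_F\lesssim\zeta$.
For $m=3$ we use instead that $\|\bm\Psi\|_F\sqrt{M/L}\lesssim\zeta$.

Step 2: We expand the sample tensors.
Condition on the split and on the pixels of $I_0$.
The other pixels are $\hat{\mb z}[n]=\bm\mu_n+\bm\Omega^{1/2}\bm\omega_n$, with independent standard Gaussian $\bm\omega_n$ and
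\[
\bm\mu_n=\mb Q\mb y[n]+\mb b,\qquad\bm\Omega=\mb I+\bm\Psi-\mb Q\mb G\mb Q.
\]
The norms $\|\bm\mu_n\|$, $\|\bm\Omega\|$ and $\|\mb Q\mb G\mb Q\|_F$ are $\lesssim1$, since ${\rm tr}(\mb G)\le1/w$.
Define symmetric tensors $\mb J_j[n]$ by
\begin{align}
\sum_j\langle\mb J_j[n],\mb t^{\otimes j}\rangle/j!
&=\exp\big(\mb t^T\bm\mu_n+\mb t^T(\bm\Omega-\mb I)\mb t/2\big)\nonumber\\
&=\exp\big((\mb Q\mb t)^T\mb y[n]-(\mb Q\mb t)^T\mb G(\mb Q\mb t)/2\big)\exp\big(\mb t^T\mb b+\mb t^T\bm\Psi\mb t/2\big).\label{eq:J}
\end{align}
Multiplying generating functions gives
\begin{equation}\label{eq:chaos}
\mb H_j(\hat{\mb z}[n])=\mb J_j[n]+\sum_{c=1}^j\binom jc\sym\big(\mb J_{j-c}[n]\otimes(\bm\Omega^{1/2})^{\otimes c}\mb H_c(\bm\omega_n)\big).
\end{equation}

Consider the first term.
Let $\bar{\mb T}_j$ be defined by \eqref{eq:gen}, with the expectation replaced by the batch average.
We have $\|\mb T_j\|_F\lesssim1$, and $\|\bar{\mb T}_j-\mb T_j\|_F\lesssim L^{-1/2}$ by \eqref{eq:split}.
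By \eqref{eq:J}, the batch average of $\mb J_j[n]$ is $\mb Q^{\otimes j}\bar{\mb T}_j$ plus a fixed linear combination of the tensors
\[
\sym\big(\mb Q^{\otimes c}\bar{\mb T}_c\otimes\mb b^{\otimes c'}\otimes\bm\Psi^{\otimes c''}\big),\qquad c+c'+2c''=j,\quad c'+c''\ge1.
\]
Each has Frobenius norm $\lesssim\zeta$ by \eqref{eq:white}.
For $m=3$ this holds because $\bm\Psi$ occurs only together with $\mb b$ or $\bar{\mb T}_1$, both of norm $\lesssim\sqrt{M/L}$.
The batch average of $\mb J_j[n]$ is thus within $\lesssim\zeta$ of $\mb T_j$.

Now let $\mb W_n$ be the sum over $c$ in \eqref{eq:chaos}.
If $m=3$, remove from $\mb W_n$ the term $3\,\sym(\bm\Psi\otimes\bm\Omega^{1/2}\bm\omega_n)$, whose batch average has Frobenius norm $\lesssim\|\bm\Psi\|_F\sqrt{M/L}\lesssim\zeta$.
In all cases the remaining coefficient tensors have Frobenius norm $\lesssim1$.
Since $\E\langle\mb H_c(\bm\omega_n),\mb F\rangle^2\le c!\|\mb F\|_F^2$, the centered matrices $\mb W_n$ satisfy
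\begin{equation}\label{eq:iso}
\E\langle\mb W_n,\mb F\rangle^2\lesssim\|\mb F\|_F^2\quad\text{for every }\mb F.
\end{equation}
We have obtained $\hat{\mb T}_j^{(i)}=\mb T_j+\mb D_i+\mb Z_i$, where $\|\mb D_i\|\lesssim\zeta$ and $\mb Z_i$ is the average of $\mb W_n$ over $I_i$.
The pairs $(\mb D_1,\mb Z_1)$ and $(\mb D_2,\mb Z_2)$ are conditionally independent.

Step 3: We bound the product.
Applying \eqref{eq:iso} to rank-one matrices and summing over columns or rows shows that $\mb W_n$ satisfies \eqref{eq:hyp} with $v\lesssim M^{j-1}$.
In the same way, for a fixed $M\times M^{j-1}$ matrix $\mb F$, the matrices $\mb Y_n=\mb W_n\mb F^T$ satisfy
\[
\|\E\mb Y_n\mb Y_n^T\|\lesssim\|\mb F\|_F^2\le M\|\mb F\|^2,\qquad\|\E\mb Y_n^T\mb Y_n\|\lesssim M\|\mb F\|^2.
\]
By \eqref{eq:conc},
\[
\|\mb Z_i\|\lesssim\sqrt{M^{j-1}\log M/L},\qquad\|\mb Z_i\mb F^T\|\lesssim\|\mb F\|\sqrt{M\log M/L},
\]
where $\mb F$ may depend on the other batch.
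Finally,
\[
\hat{\mb T}_j^{(1)}(\hat{\mb T}_j^{(2)})^T=(\mb T_j+\mb D_1)(\mb T_j+\mb D_2)^T+(\mb T_j+\mb D_1)\mb Z_2^T+\mb Z_1(\hat{\mb T}_j^{(2)})^T.
\]
The first term is within $\lesssim\zeta$ of $\mb T_j\mb T_j^T$.
The other two have norm $\lesssim\sqrt{M\log M/L}+M^{j/2}\log M/L\lesssim\zeta$.
Summing over $j$ proves Lemma~\ref{lem:moment}.

\subsection{Proof of Theorem~\ref{thm:count}}\label{app:count}

Let $\bm\Pi$ and $\bm\Pi^\perp$ be the orthogonal projectors onto $\V$ and its complement.
Suppose that a matrix is within $e$ of a matrix that has range $\V$ and nonzero singular values at least $\lambda$, and that
\begin{equation}\label{eq:gap}
e<\sqrt\zeta<\lambda/2.
\end{equation}
By Weyl's inequality, exactly $N-1$ of its singular values exceed $\sqrt\zeta$, and these exceed $\lambda/2$.
Applying $\bm\Pi^\perp$ to the singular vector equations gives
\begin{equation}\label{eq:angle}
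\|\bm\Pi^\perp\hat{\mb U}\|\le2e/\lambda.
\end{equation}
Condition \eqref{eq:L} says that $\zeta\le P^{-1/2}$.

For Rule 1, Lemma~\ref{lem:moment} gives $e\lesssim\zeta$, and Theorem~\ref{thm:order} gives $\lambda=c_q(\theta-\theta_q)^2w\gamma^{2q}$.
Thus \eqref{eq:gap} holds when the constant in $P$ is large.
This proves case 1.

For Rule 2 with $N=1$, we have $\mb K_m=\mb 0$, so $\|\hat{\mb K}\|\le\sqrt\zeta$ and the rule is correct.
Let $N\ge2$.

Step 1: We check the direction.
The identity $\langle\mb T_j,\mb t^{\otimes j}\rangle=\sigma^j\E\,\He_j(g)$ of Appendix~\ref{app:order} gives $\|\mb K_m\|\ge\gamma^m\beta^2$.
Hence $\|\hat{\mb K}\|>\sqrt\zeta$, and
$\|\bm\Pi^\perp\hat{\mb t}\|\le\|\hat{\mb K}-\mb K_m\|/\|\hat{\mb K}\|\lesssim\zeta/(\gamma^m\beta^2)$.
The weights of Rule 2 are proportional to $\exp(\pm\mb p^T\mb z[n])$ with $\mb p=h\mb Q\hat{\mb t}$.
When the constant in $P$ is large, $h/2\le\|\bm\Pi\mb p\|\le2h$ and $\|\bm\Pi^\perp\mb p\|\le1$.
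Consequently,
\begin{equation}\label{eq:tau}
\tau^2:=\mb p^T(\mb I-\mb G)\mb p\le4h^2(1-\gamma)+1\le C/(w^3\,\SNR)+1.
\end{equation}

Step 2: We apply Lemma~\ref{lem:tilt} to the abundance distribution of batch $I_3$, writing $\E_3$ for the corresponding expectation.
By \eqref{eq:split}, with probability at least $0.99$, this distribution has mass at least $w/2$ at every vertex and satisfies $\Cov_3(\mb y)\succeq(\gamma/2)\mb I$ on $\V$.
Then
\[
\Var_3(\mb p^T\mb y)\ge\gamma h^2/8\ge(8\log(2/w)/w)^2.
\]
By the last paragraph of Appendix~\ref{app:tilt}, the matrix $[\bm\Delta_+,\bm\Delta_-]$ of this batch has range $\V$, and its nonzero singular values are at least $\lambda=\gamma\sqrt w/6$.

Step 3: We bound the sampling error.
Condition on the split and on the pixels of $I_0,I_1,I_2$, which fixes $\mb p$.
The normalized weight is
\[
\chi=\frac{e^{\mb p^T\mb z}}{\E_3e^{\mb p^T\mb z}}=\frac{e^{\mb p^T\mb y}}{\E_3e^{\mb p^T\mb y}}\cdot e^{\mb p^T(\mb z-\mb y)-\tau^2/2}.
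\]
The first factor is at most $2/w$, because $\mb p^T\mb y$ is largest at a vertex.
So at every pixel, $(\E\chi^c)^{1/c}\le(2/w)e^{c\tau^2/2}$ for all $c\ge1$.

Let $\check{\mb z}=(1,\mb z)$.
By H\"older's inequality, the centered versions of the matrices $\chi\check{\mb z}\check{\mb z}^T$ satisfy \eqref{eq:hyp} with $v\lesssim e^{C\tau^2}M$.
With probability at least $0.999$, their average over $I_3$ is therefore within $\lesssim e^{C\tau^2}\zeta$ of $\mb Y=\E_3[\chi\check{\mb z}\check{\mb z}^T]$.
The reweighted noise has mean $(\mb I-\mb G)\mb p$, whose norm is at most $\tau$, so $\|\mb Y\|\lesssim1+\tau^2$.
In block notation, $Y_{11}=1$ and the weighted covariance is $\mb Y_{22}/Y_{11}-\mb Y_{21}\mb Y_{12}/Y_{11}^2$.
Hence the weighted sample covariance also has error $\lesssim e^{C\tau^2}\zeta$.

The same holds with $-\mb p$ or $\mb 0$ in place of $\mb p$.
Passing from $\mb z$ to $\hat{\mb z}$ multiplies each covariance by $\mb Q$ on both sides, which adds an error $\lesssim\zeta$.
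Thus the matrix in Rule 2 is within $e\lesssim e^{C\tau^2}\zeta$ of $[\bm\Delta_+,\bm\Delta_-]$.
By \eqref{eq:tau} and the choice of $P$, condition \eqref{eq:gap} holds.
This proves case 2.

\subsection{Proof of Theorem~\ref{thm:SPA}}\label{app:SPA}

We may assume $N\ge2$, and we work on the event of Appendix~\ref{app:count}.
Let $\mb W=\mb Q\hat{\mb U}$.
Fix a small absolute constant $c_0>0$.
By \eqref{eq:angle}, Lemma~\ref{lem:moment} and the hypotheses, a sufficiently large $C$ ensures that
\[
\|\bm\Pi^\perp\mb W\|+2\sqrt{1-\gamma}\le c_0w^2\delta/\sqrt{\log L}.
\]
It also ensures that $\gamma\ge1/2$, $\|\mb b\|\le1$, $\|\mb W\|\le2$ and $\sigma_{\min}(\bm\Pi\mb W)\ge1/2$.

The reduced pixels are $\tilde{\mb x}[n]=\tilde{\mb A}\mb s[n]+\tilde{\mb v}[n]$, where $\tilde{\mb A}$ is the $N\times N$ matrix with columns $\tilde{\mb a}_k=(1,\mb W^T\mb y_k+\hat{\mb U}^T\mb b)$.
Thus $\|\tilde{\mb a}_k\|^2=O(1/w)$.
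For any $\mb u=(u_0,\mb u')\in\mathbb R^N$, the bound $\|\mb s\|\le1$ gives
\[
\|\tilde{\mb A}^T\mb u\|^2\ge\E(\mb u^T\tilde{\mb A}\mb s)^2\ge(u_0+\mb u'^T\hat{\mb U}^T\mb b)^2+\|\mb u'\|^2/8\ge\|\mb u\|^2/24.
\]
Hence $\sigma_{\min}(\tilde{\mb A})\ge1/5$, and $\eta=O(1/w)$ in Fact~\ref{fact:GV}.

The noise of $I_4$ has not been used so far.
Each $\tilde{\mb v}[n]$ is therefore a centered Gaussian vector, with standard deviation at most
$\|(\mb I-\mb G)^{1/2}\mb W\|\le c_0w^2\delta/\sqrt{\log L}$ in every direction.
With probability at least $0.99$, all these vectors have norm at most
\[
\epsilon=\frac{c_0w^2\delta}{\sqrt{\log L}}\Big(\sqrt N+\sqrt{2\log(100L)}\Big)=O(c_0w^2\delta\sqrt N).
\]
Since $N\le1/w$, we have $\epsilon\eta\sqrt N=O(c_0\delta)$.
By \eqref{eq:split}, $I_4$ contains a pure pixel of every endmember with probability at least $0.99$.
For small $c_0$, Fact~\ref{fact:GV} applies and gives $\|\tilde{\mb A}(\mb e_k-\mb s[\hat n_k])\|\le\epsilon(1+\eta)$.
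As in \cite{Fu}, we conclude that
\[
\|\mb e_k-\mb s[\hat n_k]\|_1=2(1-s_k[\hat n_k])\le2\|\mb e_k-\mb s[\hat n_k]\|\le10\epsilon(1+\eta)<\delta.
\]

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\psi_j=\He_j/\sqrt{j!}$, and let $\psi_\alpha$ denote the product of these polynomials specified by a multi-index $\alpha$.
They are orthonormal under $\mathcal H_0$.
Expanding $f$ and applying the Cauchy--Schwarz inequality, it suffices to show that
\[
\Xi:=\sum_{1\le|\alpha|\le D}(\E_{\mathcal H_1}\psi_\alpha)^2\le\varepsilon.
\]
Given $\mb U$, the pixels are independent, and \eqref{eq:gen} gives $\mb T_j(\mb U)=\gamma^{j/2}\mb U^{\otimes j}\E\,\mb H_j(\tilde{\mb s})$.
This tensor vanishes for $1\le j<r$.
Let $\mb U'$ be an independent copy of $\mb U$.
Grouping the multi-indices by their degree $j_n$ in each pixel, we get
\begin{equation}\label{eq:Xi}
\Xi=\sum_{1\le j_1+\cdots+j_L\le D}\E\prod_{n=1}^L\frac{\langle\mb T_{j_n}(\mb U),\mb T_{j_n}(\mb U')\rangle}{j_n!}.
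\end{equation}

Let $B=\max\|\tilde{\mb s}\|$.
The Hermite recurrence gives $|\psi_j(x)|\le(1+|x|)^j$.
There are at most $N^j$ multi-indices of degree $j$ in $N-1$ variables, so $\|\E\,\mb H_j(\tilde{\mb s})\|_F^2/j!\le N^j(1+B)^{2j}$.
A term of total degree $d$ in \eqref{eq:Xi} is therefore at most $N^d(1+B)^{2d}\,\E\|\mb U^T\mb U'\|^d$.

Each entry of $\mb U^T\mb U'$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^M$, so its $L^d$ norm is at most $\sqrt{d/M}$ for $d\ge2$.
Minkowski's inequality, applied to the squared Frobenius norm, gives $\E\|\mb U^T\mb U'\|^d\le(N\sqrt{d/M})^d$.
A nonzero term of total degree $d$ has at most $d/r$ nonzero $j_n$.
The number of such terms is thus at most $\sum_{i\le d/r}\binom Li\binom{d-1}{i-1}\le2^dL^{d/r}$.
With $c=2N^2(1+B)^2$, we obtain
\[
\Xi\le\sum_{d=r}^D\big(cL^{1/r}\sqrt{D/M}\big)^d.
\]
Take $C_\nu=(2c)^r$.
If $\varepsilon\le1$, the ratio of this geometric series is at most $1/2$, and so $\Xi\le2c^rL(D/M)^{r/2}\le\varepsilon$.

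\end{document}
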